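\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mC}{\mathcal C}
\newcommand{\mP}{\mathcal P}
\newcommand{\Cg}{C_{\mathrm{grad}}}
\newcommand{\Cb}{C_{\mathrm{bias}}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Activation Patterns Can Be Counted\\ One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network can have exponentially many activation patterns. Hanin and Rolnick showed that, when gradients are controlled and biases are spread out, the average number of patterns in a cube is polynomial in the number of neurons, whatever the depth. Their proof combines the co-area formula, general position arguments and a count of vertices. We give a self-contained one-page proof that uses none of these. Each region is scored by a Gaussian function of its distance to a fixed point. By the Pythagorean inequality for convex sets, adding a neuron multiplies the expected total score by a factor close to one, and integrating over the point gives the theorem. The proof needs fewer hypotheses than the original and has explicit constants.
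\end{abstract}

\section{Introduction}

How complicated is the function computed by a typical neural network? For ReLU networks, one way to answer is to count activation regions, the pieces of input space on which no neuron switches on or off. Carefully chosen parameters make this count exponential in the depth \cite{montufar,telgarsky}. The main theorem of Hanin and Rolnick \cite[Theorem 5]{HR} says that random parameters do not. Under conditions on gradients and biases, a network with $n$ inputs and $N\ge n$ neurons satisfies
\begin{equation}\label{E:informal}
\frac{\E[\#\text{activation regions meeting }\mC]}{\vol(\mC)}~\le~\frac{(TN)^n}{n!}
\end{equation}
for all large enough cubes $\mC$, where $T$ does not depend on $n$, $N$ or the depth.

This article gives a simpler proof of that theorem. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{E:informal} in full, including the factor $1/n!$ and dependent weights and biases (Theorem \ref{T:main}). The proof iterates one inequality about a single random cut of a convex set (Lemma \ref{L:cut}).
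\item The same computation counts the lower-dimensional regions, so it also gives the generalization in \cite[Theorem 10]{HR} (Corollary \ref{C:partial}). The underlying bound is attained up to a factor $e^n$ (\S\ref{S:sharp}).
\item The gradient condition of \cite{HR}, as stated, excludes Gaussian weights. A separate short argument proves \eqref{E:informal} for all independent symmetric initializations, Gaussian ones included (Theorem \ref{T:symmetric}).
\end{itemize}

The idea is to watch the regions from a fixed point $x$ and to discount those that are far away. When a neuron cuts a convex region, one piece is as close to $x$ as the region was. The other pieces are farther away, unless the cut passes very near the point of the region closest to $x$. A random bias makes that unlikely. So the discounted number of regions grows slowly, and this can be checked for each region separately.

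Section \ref{S:think} defines the discounted count and states three lemmas. Section \ref{S:main} states the main result and discusses its meaning and sharpness, and \S\ref{S:init} treats symmetric initializations. The whole proof of the main result is in Appendices \ref{A:lemmas} and \ref{A:main}.

\subsection{Relation to Prior Work}

The proof in \cite{HR} first bounds, for each $k$, the expected $(n-k)$-dimensional volume of the set where exactly $k$ neurons are at threshold. This step repeats a co-area computation from \cite{HRlinear}. The proof then establishes general position, charges each region to a vertex on some face of the cube, converts volumes to vertex counts by thickening the skeleta of the cube and passing to a limit, and estimates a binomial sum. Tseran and Mont\'ufar \cite{TM} adapt this proof to maxout networks. We know of no other proof that works in every input dimension. The simplified account in \cite[\S6.3]{PZ} and the average-case bounds of \cite{GEU} count regions along one-dimensional paths. The Kac--Rice formulas of \cite{OH}, for Gaussian networks, count regions when $n=1$ and measure their boundaries when $n\ge2$.

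Several of our ingredients are known. Convexity of activation regions appears in \cite{raghu,HR}, and \cite{HRlinear,HR} add neurons one by one to enumerate regions in experiments. The integral over $x$ of our score is, up to scaling, the Wills functional of convex geometry in Hadwiger's form \cite{hadwiger}. That functional is the sum of the intrinsic volumes, which are a standard tool for studying random cell division \cite{ST,OT}. We use no results from this theory. What we believe to be new is Lemma \ref{L:cut} and its use to count regions. Theorem \ref{T:symmetric} adapts the sign-flipping argument of Wendel \cite{wendel}; Hanin and Nica \cite{HN} used sign symmetries to analyze ReLU networks at a single input.

\section{How to Think about Adding a Neuron}\label{S:think}

\subsection{Cells and Activation Regions}

Consider a feed-forward ReLU net with input dimension $n$ and $N\ge1$ neurons, listed so that each neuron comes after those that feed into it. Neuron $j$ has bias $b_j$ and pre-activation
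\begin{equation}\label{E:net}
z_j(x)~=~\sum_{k=1}^n u_{jk}x_k+\sum_{i<j}w_{ji}\max\{0,\,z_i(x)-b_i\}.
\end{equation}
The $u_{jk}$ and $w_{ji}$ are the weights, and absent edges have weight $0$. Note that $z_1,\dots,z_j$ do not involve $b_j$.

\begin{definition}[Cells]
Let $K\subseteq\R^n$ be non-empty and convex, and let $0\le j\le N$. Group the points $x\in K$ according to the signs $\sgn(z_i(x)-b_i)\in\{-1,0,1\}$ for $i\le j$. We write $\mP_j(K)$ for the resulting partition and call its (non-empty) members \emph{cells}. In particular, $\mP_0(K)=\{K\}$.
\end{definition}

The \emph{activation regions} of \cite{HR} are the cells of $\mP_N(\R^n)$ with no sign equal to $0$. The \emph{$r$-partial activation regions} are those with exactly $r$ signs equal to $0$. Thus $\#\mP_N(K)$ is the number of regions of all these kinds that meet $K$.

\begin{lemma}[Cells Are Convex]\label{L:convex}
For $1\le j\le N$, every cell of $\mP_{j-1}(K)$ is convex, and $z_1,\dots,z_j$ are affine on it.
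\end{lemma}

The next lemma puts the gradient condition of \cite{HR} in a convenient form. Any convention for $\nabla z_j$ may be used at points where $z_j$ is not differentiable.

\begin{lemma}[From Moments to a Lipschitz Bound]\label{L:lip}
Suppose the parameters are random and $\E\|\nabla z_j(x)\|^m\le L^m$ for all $x\in\R^n$ and all $m\ge1$. Then $z_j$ is almost surely $L$-Lipschitz.
\end{lemma}

\subsection{Scores and Random Cuts}

\begin{definition}[Score]
Fix a length $\ep>0$. The \emph{score} of a set $R\subseteq\R^n$ seen from $x\in\R^n$ is
\[
\varphi_x(R)~:=~\exp\big(-\pi\dist(x,R)^2/\ep^2\big),\qquad \varphi_x(\emptyset):=0.
\]
\end{definition}

The factor $\pi$ is there so that $\int_\R e^{-\pi t^2/\ep^2}\,dt=\ep$. The following inequality is the main step.

\begin{lemma}[One Random Cut]\label{L:cut}
Let $R\subseteq\R^n$ be non-empty and convex, let $z:\R^n\to\R$ be $L$-Lipschitz with $L>0$, and let $b$ be a random variable with density at most $B$. Put $R_s=\{q\in R~|~\sgn(z(q)-b)=s\}$. Then, for every $x\in\R^n$,
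\[
\E\big[\varphi_x(R_{-1})+\varphi_x(R_0)+\varphi_x(R_1)\big]~\le~(1+2BL\ep)\,\varphi_x(R).
\]
\end{lemma}

The three lemmas are proved in Appendix \ref{A:lemmas}.

\section{Main Result}\label{S:main}

\subsection{Formal Statement}

\begin{theorem}[The Hanin--Rolnick Bound]\label{T:main}
Consider a feed-forward ReLU net with input dimension $n$, with $N$ neurons, and with random weights and biases. Assume that there are constants $\Cg,\Cb>0$ such that:
\begin{enumerate}
\item[(G)] $\E\|\nabla z_j(x)\|^m\le\Cg^m$ for all $j$, all $x\in\R^n$ and all $m\ge1$.
\item[(B)] Given the weights and the other biases, each $b_j$ has a conditional density bounded by $\Cb$.
\end{enumerate}
Put $A=\Cg\Cb$. Then every cube $\mC$ of side length $\delta>0$ satisfies
\begin{equation}\label{E:all}
\E[\#\mP_N(\mC)]~\le~e^n\Big(1+\frac{2A\delta N}{n}\Big)^n.
\end{equation}
In particular, if $T=4eA$ and $\delta>\delta_0=\max\{1,1/(2A)\}$, then
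\begin{equation}\label{E:HR}
\frac{\E[\#\text{activation regions meeting }\mC]}{\vol(\mC)}~\le~
\begin{cases}(TN)^n/n!,& N\ge n,\\ 2^N,& N\le n.\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{E:HR} is the conclusion of \cite[Theorem 5]{HR}. Hypothesis (G) is Condition 3 there, and (B) is the case $k=1$ of Condition 4. We do not need the remaining assumptions of that theorem. For example, the weights may be tied or deterministic.
\end{remark}

Appendix \ref{A:main} proves the theorem and deduces the version for partial activation regions.

\subsection{Geometric Intuition}

When $n=1$, the regions are intervals, and a new neuron cuts an interval of length $\ell$ with probability at most $A\ell$. The lengths always add up to $\delta$, so each neuron makes at most $A\delta$ cuts on average. This is essentially the heuristic of \cite[\S3.2]{HR}.

When $n>1$, the chance of cutting a cell is governed by its width, and the sum of the widths is not conserved. Its growth is governed by areas, and so on up to volume. The score keeps track of all these quantities together. For a box $R$ with sides $\ell_1,\dots,\ell_n$, for instance,
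\[
\int_{\R^n}\varphi_x(R)\,dx~=~\prod_{i=1}^n(\ep+\ell_i)~=~\ep^n+\ep^{n-1}\sum_i\ell_i+\dots+\vol(R).
\]
The first term counts the box and the later terms pay for future cuts. We use a Gaussian because it turns the Pythagorean inequality into a product. This is why the dimension does not appear in Lemma \ref{L:cut}.

\subsection{Is Theorem \ref{T:main} Sharp?}\label{S:sharp}

Suppose that $n$ divides $N$ and that $\delta\le1/A$. Take one hidden layer containing, for each coordinate $i$, exactly $N/n$ neurons with pre-activation $\Cg x_i$. Let the biases be independent and uniform on $[0,1/\Cb]$. Then (G) and (B) hold, and each neuron cuts $\mC=[0,\delta]^n$ with probability $A\delta$. If there are $M_i$ cuts in direction $i$, then almost surely there are $\prod_i(1+2M_i)$ cells. The $M_i$ are independent, so
\[
\E[\#\mP_N(\mC)]~=~\Big(1+\frac{2A\delta N}{n}\Big)^n.
\]
In this range, therefore, only the factor $e^n$ in \eqref{E:all} could be improved.

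\section{The Case of Symmetric Initialization}\label{S:init}

Our proof uses (G) for all $m$, as it is assumed in \cite{HR}; we do not claim that finitely many moments suffice. By Lemma \ref{L:lip}, this condition forces the first-layer weights to be bounded. So neither \cite[Theorem 5]{HR} nor Theorem \ref{T:main} applies literally to Gaussian weights. The motivating example in \cite{HR} is a net with independent, symmetric weights and biases, and it can be handled directly, without (G) or (B).

\begin{theorem}[Counting Regions by Symmetry]\label{T:symmetric}
If the weights and biases in \eqref{E:net} are independent and each is symmetric about $0$, then
\[
\E[\#\text{activation regions in }\R^n]~\le~\sum_{i=0}^n\binom Ni.
\]
In particular, \eqref{E:HR} holds with $T=2$ and $\delta_0=1$.
\end{theorem}

The sum is the number of regions of a generic net with one hidden layer of $N$ neurons, and its leading term for large $N$ is $N^n/n!$. For these initializations, this confirms the comparison with depth one suggested in \cite[Remark 1]{HR}. The proof is in Appendix \ref{A:symmetric} and plays no part in the proof of Theorem \ref{T:main}.

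\section{Conclusion}

The bound of Hanin and Rolnick follows from three facts: cells are convex, pre-activations are Lipschitz, and each bias has a bounded conditional density. Depth does not enter, because Lemma \ref{L:cut} treats each cell separately and is indifferent to how a neuron's boundary bends from one cell to the next. For the same reason, skip connections and shared weights need no extra work. Shared biases, as in convolutional layers, violate (B) and are not covered.

\begin{thebibliography}{99}
\bibitem{GEU} A. Goujon, A. Etemadi and M. Unser. On the number of regions of piecewise linear neural networks. arXiv:2206.08615.
\bibitem{hadwiger} H. Hadwiger. Das Wills'sche Funktional. \emph{Monatshefte f\"ur Mathematik} 79:213--221, 1975.
\bibitem{HN} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics} 376:287--322, 2020.
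\bibitem{HRlinear} B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. In \emph{ICML}, 2019. arXiv:1901.09021.
\bibitem{HR} B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. In \emph{NeurIPS}, 2019. arXiv:1906.00904.
\bibitem{montufar} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. In \emph{NeurIPS}, 2014.
\bibitem{matousek} J. Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{OT} E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.
\bibitem{OH} R. \"Ozkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695.
\bibitem{PZ} P. Petersen and J. Zech. Mathematical theory of deep learning. arXiv:2407.18384.
\bibitem{raghu} M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.
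\bibitem{ST} T. Schreiber and C. Th\"ale. Intrinsic volumes of the maximal polytope process in higher dimensional STIT tessellations. arXiv:1006.5338.
\bibitem{telgarsky} M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101.
\bibitem{TM} H. Tseran and G. Mont\'ufar. On the expected complexity of maxout networks. In \emph{NeurIPS}, 2021. arXiv:2107.00379.
\bibitem{wendel} J. G. Wendel. A problem in geometric probability. \emph{Mathematica Scandinavica} 11:109--111, 1962.
\end{thebibliography}

\appendix

\section{Proofs of the Lemmas}\label{A:lemmas}

\subsection{Proof of Lemma \ref{L:convex}}

For $j=1$, the only cell is $K$ and $z_1$ is linear. Assume the claim for some $j<N$. A cell of $\mP_j(K)$ is obtained from a convex cell of $\mP_{j-1}(K)$ by fixing the sign of the affine function $z_j-b_j$, so it is convex. On it, each term $\max\{0,z_i-b_i\}$ with $i\le j$ is identically $0$ or identically $z_i-b_i$. Hence $z_{j+1}$ is affine there too. \qed

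\subsection{Proof of Lemma \ref{L:lip}}

For $L'>L$, Markov's inequality gives $\mathbb P(\|\nabla z_j(x)\|\ge L')\le(L/L')^m$, which tends to $0$ as $m\to\infty$. So almost surely $\|\nabla z_j(x)\|\le L$ for all $x\in\mathbb Q^n$. Each full-dimensional cell of $\mP_{j-1}(\R^n)$ has a rational interior point, so by Lemma \ref{L:convex} and continuity, $z_j$ is $L$-Lipschitz on its closure. These finitely many closed convex sets cover $\R^n$, because the other cells lie in finitely many hyperplanes. Every segment therefore splits into finitely many segments on which $z_j$ is $L$-Lipschitz. \qed

\subsection{Proof of Lemma \ref{L:cut}}

Let $p$ be the point of the closure of $R$ nearest to $x$. It does not depend on $b$. For $q\in R$, convexity gives $\langle x-p,\,q-p\rangle\le0$, and hence
\[
\|x-q\|^2~\ge~\|x-p\|^2+\|p-q\|^2.
\]
For the sign $s=\sgn(z(p)-b)$, we use only $\varphi_x(R_s)\le\varphi_x(R)$. If $s$ is one of the other two signs and $q\in R_s$, then $b$ lies weakly between $z(p)$ and $z(q)$, so
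\[
|z(p)-b|~\le~|z(p)-z(q)|~\le~L\|p-q\|.
\]
For these two signs, the two displays give
\[
\varphi_x(R_s)~\le~\varphi_x(R)\,\exp\big(-\pi(z(p)-b)^2/(L\ep)^2\big).
\]
The last factor has expectation at most $B\int_\R e^{-\pi t^2/(L\ep)^2}\,dt=BL\ep$. \qed

\section{Proof of Theorem \ref{T:main} and Its Generalization}\label{A:main}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $\Phi_j(x)=\sum_{R\in\mP_j(\mC)}\varphi_x(R)$ be the total score after $j$ neurons.\footnote{For a fixed sign vector, the set of pairs (parameters, $x$) for which some point of $\mC$ with those signs lies at distance less than $t$ from $x$ is semialgebraic. So all scores and counts here are jointly measurable.} Condition on all parameters except $b_j$. This fixes the cells of $\mP_{j-1}(\mC)$, which are convex by Lemma \ref{L:convex}, and the function $z_j$, which is almost surely $\Cg$-Lipschitz by Lemma \ref{L:lip}. By (B), Lemma \ref{L:cut} applies to each of these cells, and summing over them gives $\E[\Phi_j(x)]\le(1+2A\ep)\,\E[\Phi_{j-1}(x)]$. Therefore
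\[
\E[\Phi_N(x)]~\le~e^{2A\ep N}\varphi_x(\mC).
\]
Now integrate over $x\in\R^n$. Each cell $R$ contains some point $q$, so
\[
\int\varphi_x(R)\,dx~\ge~\int e^{-\pi\|x-q\|^2/\ep^2}\,dx~=~\ep^n.
\]
In coordinates where $\mC=[0,\delta]^n$, the integral for the cube factors:
\[
\int\varphi_x(\mC)\,dx~=~\Big(\int_\R e^{-\pi\dist(t,[0,\delta])^2/\ep^2}\,dt\Big)^n~=~(\ep+\delta)^n.
\]
By Tonelli's theorem, $\E[\#\mP_N(\mC)]\le e^{2A\ep N}(1+\delta/\ep)^n$. Taking $\ep=n/(2AN)$ proves \eqref{E:all}.

If $N\ge n$ and $\delta>1/(2A)$, then $1\le2A\delta N/n$. Since $n!\le n^n$, we obtain
\begin{equation}\label{E:final}
\E[\#\mP_N(\mC)]~\le~\Big(\frac{4eA\delta N}{n}\Big)^n~\le~\frac{(4eAN)^n}{n!}\,\vol(\mC),
\end{equation}
which gives the first case of \eqref{E:HR}. The second case holds because there are at most $2^N$ activation regions and $\vol(\mC)\ge1$.
\end{proof}

Since we counted all cells, \cite[Theorem 10]{HR} follows as well.

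\begin{corollary}[Partial Activation Regions]\label{C:partial}
Assume (G) and (B). Let $0\le r\le n$, $T=8eA$ and $\delta>\max\{3/2,1/(2A)\}$. Then every cube $\mC$ of side length $\delta$ satisfies
\[
\frac{\E[\#\,r\text{-partial activation regions meeting }\mC]}{\vol(\mC)}~\le~
\begin{cases}(TN)^n/(2^r\,n!),& N\ge n,\\ 2^N,& N\le n.\end{cases}
\]
\end{corollary}

\begin{proof}
For $N\ge n$, use \eqref{E:final} and $2^r\le2^n$. For $N\le n$, there are at most $3^N$ cells and $\vol(\mC)\ge(3/2)^N$.
\end{proof}

\section{Proof of Theorem \ref{T:symmetric}}\label{A:symmetric}

Put $S=\sum_{i=0}^n\binom Ni$. We use the classical fact that $N$ or fewer hyperplanes divide $\R^n$ into at most $S$ open regions \cite[\S6.1]{matousek}. Consequently, any $N$ affine functions on $\R^n$, constant or not, realize at most $S$ sign vectors in $\{-1,1\}^N$.

Write $\theta$ for the vector of parameters and fix $\sigma\in\{-1,1\}^N$. Freezing each neuron in the state given by $\sigma$ defines affine functions of $x$:
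\[
y_j(x;\theta)~=~\sum_{k=1}^n u_{jk}x_k+\sum_{i<j,\ \sigma_i=1}w_{ji}\,y_i(x;\theta)-b_j.
\]
By induction on $j$, the first $j-1$ neurons have signs $\sigma_1,\dots,\sigma_{j-1}$ at $x$ exactly when $y_1,\dots,y_{j-1}$ do, and in that case $z_j(x)-b_j=y_j(x;\theta)$. So the set of inputs with sign vector $\sigma$ is
\[
R_\sigma(\theta)~=~\{x~|~\sigma_j\,y_j(x;\theta)>0\text{ for all }j\}.
\]

For $\tau\in\{-1,1\}^N$, define $\theta^\tau$ by the substitutions
\[
u_{jk}\mapsto\tau_ju_{jk},\qquad w_{ji}\mapsto\tau_j\tau_iw_{ji},\qquad b_j\mapsto\tau_jb_j.
\]
Then $\theta^\tau$ has the same distribution as $\theta$, and induction on $j$ gives $y_j(x;\theta^\tau)=\tau_j\,y_j(x;\theta)$. Hence $R_\sigma(\theta^\tau)$ is non-empty exactly when the affine functions $y_j(\cdot\,;\theta)$ realize the sign vector $(\sigma_j\tau_j)_j$. For each $\theta$, at most $S$ choices of $\tau$ have this property. Therefore
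\[
2^N\,\mathbb P\big(R_\sigma(\theta)\ne\emptyset\big)~=~\E\big[\#\{\tau~|~R_\sigma(\theta^\tau)\ne\emptyset\}\big]~\le~S.
\]
Summing over the $2^N$ choices of $\sigma$ shows that the expected number of activation regions is at most $S$. Finally, $S\le2^N$ always, and for $N\ge n$ we have $S\le(n+1)N^n/n!\le(2N)^n/n!$. This gives \eqref{E:HR} with $T=2$ and $\delta_0=1$. \qed

\end{document}
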